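# Deterministic Active Automata Learning with Optimal Symbol Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present $L^\beta$, a deterministic polynomial-time algorithm that learns finite state acceptors, Moore machines, and Mealy machines in the MAT model. For $n$ states, $k$ input symbols, and counterexamples of length at most $m$, it asks at most $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries, of total length $O(kn^3+n^2m)$. This improves both the query bound and the symbol bound of Howar and Steffen's $L^\lambda$. We also show that, for $m\ge n$ and $k\ge m^{\Omega(1)}$, the symbol bound is optimal up to a constant factor among deterministic learners that submit $O(n)$ hypotheses of polynomial size.

**Keywords:** Active Automata Learning · Minimally Adequate Teacher · Symbol Complexity · Lower Bounds

## 1 Introduction

Learning a model of a black-box system costs one reset per membership query and one step per input symbol. Published algorithms force a choice between these two costs.

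The algorithms descending from Rivest and Schapire [14] ask $O(kn^2+n\log m)$ membership queries. They may, however, test every transition with long suffixes of counterexamples, which costs $kn^2m$ symbols. The $L^\lambda$ algorithm of Howar and Steffen [7] avoids such suffixes and uses $O(kn^3+n^2m\log m)$ symbols, but its query bound rises to $O(kn^2+n^2\log m)$. Howar and Steffen leave the question of a lower bound open.

We show that no choice is necessary. The $L^\beta$ ($\beta$ for blocks) algorithm asks $O(kn^2+n\log m)$ membership queries and uses $O(kn^3+n^2m)$ symbols. It cuts a counterexample into $O(n)$ blocks, tests prefixes only at block boundaries, and recurses on counterexamples of about half the length. Every prefix that it keeps costs $O(n)$ queries and is paid for by a new state of the hypothesis.

We then prove a lower bound of $\Omega(kn^3+n^2m)$ symbols, with no logarithmic loss, for $m\ge n$ and $k\ge m^{\Omega(1)}$. For smaller alphabets and polynomially long counterexamples, our bounds differ by a factor $O(\log^2 n)$.

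**Outline.** Section 2 fixes notation, and Sect. 3 reviews the learning model and earlier work. The algorithm is developed in Sect. 4 and illustrated in Sect. 5. Section 6 proves the lower bound.

## 2 Automata and Semantic Functions

Let $\Sigma$ be an alphabet of $k\ge2$ symbols and $\epsilon$ the empty word. We write $v_{\le i}$ for the first $i$ symbols of $v$ and $v_{>i}$ for the rest. Logarithms are binary unless a base is shown.

**Definition 1.** A *Moore machine* is a complete deterministic finite automaton with an output on every state. A *Mealy machine* has an output on every transition. An *acceptor* is a Moore machine with outputs $0$ and $1$. The *semantic function* of a machine $A$ maps a word $w$ to the last output $A(w)$ produced on $w$.

Let $d=0$ for Moore machines and $d=1$ for Mealy machines. A *test* is a word of length at least $d$. If $x$ and $y$ reach the same state of $A$, then $A(xv)=A(yv)$ for every test $v$. If some test separates two states of an $r$-state machine, then a test of length at most $r$ does, and one can be computed in polynomial time [13].

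For a semantic function $\mathcal L$, a test $v$ *separates* the words $x$ and $y$ if $\mathcal L(xv)\ne\mathcal L(yv)$. Words that no test separates are *equivalent*. The equivalence classes are the states of the canonical machine for $\mathcal L$, and $n$ denotes their number. For a set $E$ of tests, the *$E$-row* of $x$ is $(\mathcal L(xe))_{e\in E}$.

## 3 MAT Learning

**MAT Model.** In Angluin's model of a minimally adequate teacher [2], a *membership query* for $w$ returns $\mathcal L(w)$. An *equivalence query* submits a hypothesis $\mathcal H$. The teacher either confirms it, which ends learning, or returns a *counterexample*, a word $w$ with $\mathcal H(w)\ne\mathcal L(w)$.

We let $m\ge2$ bound the length of the teacher's counterexamples. The *symbol complexity* is the total length of all membership queries.

**Upper Bounds.** Table 1 lists worst-case bounds for $m\ge n$, as reported in [7,15]. The query bound of $L^\#$ has also been verified in a proof assistant [16].

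| Algorithm | Membership queries | Input symbols |
|---|---|---|
| $L^*$ [2] | $O(kn^2m)$ | $O(kn^2m^2)$ |
| Kearns/Vazirani [10] | $O(kn^2+n^2m)$ | $O(kn^2m+n^2m^2)$ |
| Rivest/Schapire [14], Packs [6], TTT [8], ADT [5], $L^\#$ [15] | $O(kn^2+n\log m)$ | $O(kn^2m+nm\log m)$ |
| $L^\lambda$ [7] | $O(kn^2+n^2\log m)$ | $O(kn^3+n^2m\log m)$ |
| $L^\beta$ (this paper) | $O(kn^2+n\log m)$ | $O(kn^3+n^2m)$ |

**Table 1.** Deterministic learners with $O(n)$ equivalence queries.

Our algorithm builds on three earlier ideas. Replacing a prefix of a counterexample by an access sequence, and searching for a position where the output changes, is due to Rivest and Schapire [14]; see also [9]. Trading long separating suffixes for short ones is central to TTT [8]. Keeping prefixes that are known to be new before the hypothesis can distinguish them is the lazy refinement of $L^\lambda$ [7]. Counterexamples have also been shortened heuristically, for instance by removing cycles [11]. We add the recursion over block boundaries and its amortized analysis.

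**Lower Bounds.** Balcázar et al. [4] prove lower bounds and trade-offs for the two kinds of queries. Kruger et al. [12] bound their combined number. These bounds count queries, and do not show how the number of symbols must depend on $m$.

## 4 The $L^\beta$ Algorithm

The learner knows neither $n$ nor $m$. It caches all answers.

**Data Structure.** The learner maintains a prefix-closed set $S$ of words and two sets $E$ and $F$ of tests. Initially $S=\{\epsilon\}$ and $E=F=\emptyset$, and all three sets only grow. Between updates, the following invariants hold.

- **(I1)** The words of $S$ have distinct $E$-rows, and every word of $S\Sigma$ has the $E$-row of a word of $S$.
- **(I2)** The words of $S$ have distinct $F$-rows, $|F|<|S|$, and the tests in $F$ have length at most $|S|$.

In particular, $|S|\le n$. The hypothesis $\mathcal H$ has state set $S$ and initial state $\epsilon$. The $a$-successor of $u$ is the word of $S$ with the $E$-row of $ua$. Outputs are chosen so that $\mathcal H(uz)=\mathcal L(uz)$ for $u\in S$ and $|z|=d$.

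We write $[x]\in S$ for the state that $x$ reaches in the current hypothesis. Since $S$ is prefix-closed, $[u]=u$ for $u\in S$.

**Refining the Hypothesis.** The operation $\mathrm{Split}(u,v)$ is the step of Rivest and Schapire. It takes $u\in S$ and a test $v$ such that $uv$ is a counterexample. Let
$$g(i)=\mathcal L([uv_{\le i}]\,v_{>i}),\qquad 0\le i\le |v|-d .$$
Then $g(0)=\mathcal L(uv)\ne\mathcal H(uv)=g(|v|-d)$, so binary search finds an $i$ with $g(i)\ne g(i+1)$. Let $u'=[uv_{\le i}]$ and write $v_{>i}=ae$ with $a\in\Sigma$. The test $e$ separates $u'a$ from $[u'a]$.

Split adds $e$ to $E$ and restores (I1) by moving words of $S\Sigma$ with new rows into $S$, one at a time. The row of $u'a$ is new, so $S$ grows. The hypothesis changes only through Split.

For a counterexample $w$, the operation $\mathrm{Refine}(w)$ calls $\mathrm{Split}(\epsilon,w)$. It then repeats the following step while two distinct words $u,u'\in S$ have the same $F$-row.

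> Choose $e\in E$ separating $u$ and $u'$. If $ue$ or $u'e$ is a counterexample, call $\mathrm{Split}(u,e)$ or $\mathrm{Split}(u',e)$ accordingly. Otherwise $e$ separates the states $u,u'$ of $\mathcal H$, and we compute a test $f$ with $|f|\le|S|$ that also separates them in $\mathcal H$. If $uf$ or $u'f$ is a counterexample, call Split on it in the same way. If neither is, add $f$ to $F$.

**Lemma 1.** *Refine enlarges $S$ and restores (I1) and (I2). If all its arguments have length at most $M$, then initialization and all calls of Refine together ask $O(kn^2+n\log(M+n))$ membership queries, each of length at most $M+2n$.*

*Proof.* Every Split enlarges $S$. Hence there are fewer than $n$ of them, and $|E|<n$. Every addition to $F$ increases the number of distinct $F$-rows in $S$, so $|F|<|S|$. The repeated step is therefore executed fewer than $2n$ times in total, and (I2) holds when it stops.

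The $E$-rows and outputs cost $O(kn^2)$ queries. Every test in $E$ is a suffix of an argument of Refine or of a word of length at most $n$. This gives the length bound, and shows that each binary search costs $O(\log(M+n))$ queries. ∎

Call a word $x$ *aligned* if $x$ and $[x]$ have the same $F$-row.

**Lemma 2.** *Assume (I1) and (I2).*

1. *Words of $S$ are aligned. Two aligned words reach the same state of $\mathcal H$ if and only if they have the same $F$-row.*
2. *If $f\in F$ separates $x$ from $[x]$, then $xf$ or $[x]f$ is a counterexample.*

*Proof.* The first part follows from $[u]=u$ and the distinctness of the $F$-rows in $S$. For the second, $\mathcal H$ agrees on $xf$ and $[x]f$, while $\mathcal L$ does not. ∎

For a word $x$ that is not aligned, $\mathrm{ce}(x)$ denotes a counterexample obtained in this way.

**Analyzing Counterexamples.** The learner keeps a guess $N\ge|S|$ for the number of states. The following procedure takes a counterexample $w$ and the number $j$ of halvings still to be made. The instruction *abort* ends all active calls of the procedure and keeps $S$, $E$, and $F$.

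**Procedure** $\mathrm{Halve}(w,j)$.

If $j=0$, call $\mathrm{Refine}(w)$. Then abort if $|S|>N$, and return otherwise.

If $j>0$, let $T=2N$ and write $w=b_1\cdots b_Tz$ with $|z|=d$ and $|b_i|\le\lceil |w|/T\rceil$. Blocks may be empty. Put $v_i=b_{i+1}\cdots b_Tz$ for $0\le i\le T$. Initialize local sets $W=\{\epsilon\}$ and $X=\emptyset$, and proceed as follows.

1. If some $x\in W$ is not aligned, call $\mathrm{Halve}(\mathrm{ce}(x),j-1)$ and go to 1.
2. If no word $xv_i$ with $x\in W$ and $0\le i\le T$ is a counterexample, return. Otherwise choose such a counterexample with $i$ maximal.
3. While $i<T$ and $[xb_{i+1}]\,v_{i+1}$ is a counterexample, replace $(x,i)$ by $([xb_{i+1}],i+1)$.
4. If $i=T$, call $\mathrm{Halve}(xz,j-1)$ and go to 1.
5. Let $y=xb_{i+1}$. If $y$ is not aligned, call $\mathrm{Halve}(\mathrm{ce}(y),j-1)$ and go to 1.
6. Add $y$ to $X$, and add $y$ and $[y]$ to $W$. If $|X|=N$, abort. Otherwise go to 1.

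The suffixes $v_i$ stay fixed throughout the call, even when recursive calls change the hypothesis. Their cached answers can therefore be reused each time step 2 is reached.

**The Learning Algorithm.** $L^\beta$ starts with $N=1$ and repeats two steps.

1. Submit $\mathcal H$, and stop if it is correct. Otherwise let $w$ be the counterexample and $\mu=\max(2,|w|)$.
2. While $w$ is a counterexample, call $\mathrm{Halve}(w,j)$ with
$$j=\Big\lceil\log\Big(k+\frac{\log\mu}{N}\Big)\Big\rceil .$$
After an abort, double $N$ once, and keep doubling it while $N<|S|$.

Thus $|S|\le N$ whenever steps 1–6 of Halve are executed.

**Correctness and Complexity.** We first show that the words collected in $X$ represent new states. For a call of Halve, let $S_0$ be the value of $S$ at its start.

**Lemma 3.** *At any time during a call with $j>0$, any two distinct words of $S_0\cup X$ either are separated by a test in $F$, or both belong to $W$ and are separated by some $v_i$. Each execution of step 6 adds a word outside $S_0\cup X$.*

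*Proof.* Consider the moment just before $y$ is added. The word $yv_{i+1}=xv_i$ is a counterexample. The word $[y]v_{i+1}$ is not, because step 3 has stopped. Neither is $x'v_{i+1}$ for any $x'\in W$, because $i+1$ exceeds the index chosen in step 2.

Let $x'\in S_0\cup X$. Both $x'$ and $y$ are aligned, by Lemma 2 and steps 1 and 5. If no test in $F$ separates them, then $[x']=[y]$. So $x'=[y]$ if $x'\in S_0$, and $x'\in W$ if $x'\in X$. In both cases
$$\mathcal L(x'v_{i+1})=\mathcal H(x'v_{i+1})=\mathcal H(yv_{i+1})\ne\mathcal L(yv_{i+1}),$$
and both $x'$ and $y$ are in $W$ after step 6. In particular, $y\ne x'$. The property persists because $F$ and $W$ only grow. ∎

**Lemma 4.** *Every call of Halve returns or is aborted. An abort implies $n>N$. A call that returns has enlarged $S$ by at least one word and, if $j>0$, by at least $|X|$ words.*

*Proof.* An abort is caused by $|S|>N$ or by $|X|=N$. In the second case, Lemma 3 gives at least $N+1$ pairwise inequivalent words. Either way $n>N$.

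The other claims follow by induction on $j$, with Lemma 1 as the base case. For $j>0$, each pass that goes back to step 1 enlarges $X$ or, through a recursive call, $S$. Hence the call ends.

Suppose it returns. Then $w=\epsilon v_0$ is no longer a counterexample, so $S$ has grown. Moreover, all words of $W$ are aligned, and $\mathcal H$ is correct on every $xv_i$ with $x\in W$.

Take two distinct words of $S_0\cup X$. If $F$ separates them, they reach different states of $\mathcal H$ by Lemma 2. Otherwise they lie in $W$ and some $v_i$ separates them. Since $\mathcal H$ is correct on both resulting words, they again reach different states. Thus $|S|\ge|S_0|+|X|$. ∎

It follows that $N<2n$ throughout. An *epoch* is the period during which $N$ has a fixed value. The *depth* of a call is its distance in the recursion from the call made by the main loop.

**Lemma 5.** *If the main loop passes a word of length at most $\mu$, then the resulting calls at depth $h$ have arguments of length at most $\mu/2^h+6N$. Queries made in their steps 1–6 have length $O(\mu/2^h+N)$.*

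*Proof.* Consider a call with argument $w$, and let $B=\lceil|w|/(2N)\rceil$. Words of $S$ are shorter than $N$. Each $y$ extends a word of $S\cup W$ by one block, so words of $W$ have length at most $N+|X|B$.

We have $|X|<N$ until the call aborts. Hence every prefix used, including $y$, has length at most $N+NB\le |w|/2+2N$. A recursive argument appends at most $N$ symbols to such a prefix, so its length is at most $|w|/2+3N$. Induction on $h$ gives the first claim. A query appends at most $\max(|w|,N)$ symbols to such a prefix, which gives the second. ∎

**Lemma 6.** *In one epoch, the calls at any fixed depth ask $O(N^2)$ membership queries in their own steps 1–6.*

*Proof.* Calls at the same depth are disjoint in time, and at most one of them is aborted. Each of the others enlarges $S$ and ends with $|S|\le N$. So there are at most $N$ calls at each depth.

By Lemma 4, the final sizes of their sets $X$ sum to at most $2N$: at most $N$ for the calls that return, and at most $N$ for the aborted one. Since $|W|\le1+2|X|$, the final sizes of their sets $W$ sum to at most $5N$.

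In steps 1 and 2, a word of $W$ is queried with at most $T+1$ suffixes $v_i$ and fewer than $N$ tests from $F$ during the whole call. The $F$-rows of $S$ cost at most $N^2$ further queries in the epoch.

Every pass through the steps makes a call at the next depth, enlarges $X$, or returns. Hence there are at most $N+2N+N$ passes. Steps 3–6 cost $O(N)$ queries per pass. ∎

We can now bound the total cost.

**Theorem 1.** *$L^\beta$ is deterministic, runs in time polynomial in $k$, $n$, and $m$, and learns the canonical machine for $\mathcal L$ with at most $n$ equivalence queries and*
$$O(kn^2+n\log m)\ \text{ membership queries, of total length }\ O(kn^3+n^2m).$$

*Proof.* There are finitely many aborts, and every call that returns enlarges $S$. Thus the inner loop of the algorithm ends, and $S$ grows between consecutive equivalence queries. There are therefore at most $n$ of these. The last hypothesis is correct and has at most $n$ states, so it is canonical.

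*Cost of steps 1–6.* In the epoch of $N$, these steps are executed at no more than
$$D_N=\lceil\log(k+(\log m)/N)\rceil\le 1+k+(\log m)/N$$
depths. The values of $N$ are distinct powers of two below $2n$. By Lemma 6, the number of queries is
$$\sum_N O(N^2D_N)=O(kn^2+n\log m).$$
By Lemma 5, their total length is
$$\sum_N\ \sum_{h<D_N}O\big(N^2(m/2^h+N)\big)=O(n^2m+kn^3+n^2\log m).$$

*Cost of Refine.* Put $\rho(\mu)=k+(\log\mu)/(2n)$. The function $\mu/\rho(\mu)$ is increasing for $\mu\ge1$, because its derivative has the sign of $\rho(\mu)-1/(2n\ln2)$. The main loop chooses $j$ with $2^j\ge\rho(\mu)$. By Lemma 5, every argument of Refine therefore has length at most $m/\rho(m)+12n$.

By Lemma 1, Refine asks $O(kn^2+n\log m)=O(n^2\rho(m))$ queries. Their total length is
$$O\big(n^2\rho(m)\cdot(m/\rho(m)+n)\big)=O(n^2m+kn^3+n^2\log m).$$

Querying the teacher's counterexamples adds at most $n$ queries and $nm$ symbols. Since $\log m\le m$, the stated bounds follow. There are polynomially many steps, and each takes polynomial time. ∎

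For $m\ge kn$, the symbol bound improves on the smaller of the two preceding bounds in Table 1 by a factor $\Omega(\min(k,\log m))$. Unlike $L^\lambda$, the algorithm does store suffixes of shortened counterexamples in its table.

## 5 Demonstration

Let the target accept the words over $\{a,b\}$ that contain at least three $a$'s, so $n=4$. The first hypothesis rejects everything. Let $o=b^h$ and $c=ab^{h-1}$ for a large $h$, and suppose the teacher returns
$$w=o\,c\,o\,o\,c\,o\,c\,o .$$
The attempts with $N=1$ and $N=2$ abort without changing the hypothesis. For $N=4$, the blocks are the eight factors shown. Every word is aligned, because $F$ is empty.

The last index at which $\epsilon v_i$ is a counterexample is $i=1$, so $c$ enters $X$. For $c$ the last such index is $4$, so $cc$ enters $X$. For $cc$ it is $6$, so $ccc$ enters $X$. Now $ccc\cdot v_8$ is a counterexample, and step 4 passes $ccc$ to the next depth. Its length is $3h$ instead of $8h$.

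The outer call returns only when the hypothesis is correct on all words $xv_i$ with $x\in\{\epsilon,c,cc,ccc\}$. This requires four states, so each of the three words in $X$ is paid for by a new state.

## 6 Optimality

In this section, learners are deterministic. They may know $n$ and $m$ and use unlimited computation, and we assume that they never repeat a membership query.

A learner is *$(J,R)$-bounded* if the following holds for every target with at most $n$ states: as long as no counterexample has been longer than $m$, it submits at most $J$ hypotheses, each with at most $R$ states. It *can be forced to spend* $Z$ symbols if, for some such target and some teacher, it spends them before receiving a counterexample longer than $m$. We give the proofs for acceptors.

The idea is to answer all membership queries according to a language $K$ of long words. A small random automaton accepts all of $K$ and rejects most other queried words. The remaining ones are then excluded at a cost of a few states each.

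**Parameters.** Let $R\ge m\ge n\ge 2$ and $J\ge2$. Put $\kappa=\lfloor\log k\rfloor$, and let $\ell$ be the least integer with $2^{\kappa\ell}>R$. Define
$$b=2\ell+1,\qquad t=\lceil2\log_nJ\rceil,\qquad p=\lfloor m/(tb)\rfloor .$$
Note that $b=O(\lceil\log_kR\rceil)$. We assume
$$256\,tb\le\sqrt n. \tag{1}$$
Then $p\ge2$ and $m/2\le tbp\le m$. Let $s$ be the largest integer with $32\,tb\,2^s\le n/4$. It satisfies
$$2^s>n/(256\,tb)\ge\sqrt n. \tag{2}$$

**The Language $K$.** Identify $2^\kappa$ input symbols with the bit strings of length $\kappa$. Using a basis over $\mathbb F_2$, we write each element of the field $\mathbb F=\mathbb F_{2^{\kappa\ell}}$ as $\ell$ such symbols. Let $\alpha$ generate the multiplicative group of $\mathbb F$. Its order is at least $R\ge p$.

A *cell* is a word $\tau cy$ of length $b$, where $c,y\in\mathbb F$ and the *tag* $\tau$ is one of two fixed symbols, called *more* and *last*. A *segment* is a nonempty sequence of cells in which exactly the final cell is tagged *last*. A segment with contents $(c_1,y_1),\dots,(c_j,y_j)$ has the *defects*
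$$e_0=(c_1+1,\,0),\qquad e_i=(c_{i+1}+\alpha c_i,\ y_{i+1}+y_i)\quad(0<i<j),\qquad e_j=(c_j+\alpha^{p-1},\,0).$$
It is *sound* if all defects vanish. In a sound segment, $c_i=\alpha^{i-1}$, the $y_i$ are all equal, and $j\ge p$.

A word is *well-formed* if it consists of $t$ segments. The language $K$ contains the well-formed words whose segments are all sound.

The next lemma provides uninformative counterexamples, in the spirit of Angluin's approximate fingerprints [3].

**Lemma 7.** *For every hypothesis $\mathcal H$ with at most $R$ states, there is a well-formed word of length at most $m$ that either lies in $K$ and is rejected by $\mathcal H$, or has no sound segment and is accepted by $\mathcal H$.*

*Proof.* Write the sound segment with $p$ cells and second component $y$ as $g(y)g'(y)$, where $g(y)$ is its first cell. Since $|\mathbb F|>R$, for every state of $\mathcal H$ there are $y\ne y'$ such that $g(y)$ and $g(y')$ lead from that state to a common state. The sound segment $g(y)g'(y)$ and the unsound segment $g(y')g'(y)$ then also lead to a common state.

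Apply this $t$ times, starting in the initial state. We obtain a word of $K$ and a word without sound segments, both of length $tbp$, on which $\mathcal H$ agrees. One of them is as required. ∎

**Random Checkers.** Let $P_1,\dots,P_t$ be independent, uniformly random $\mathbb F_2$-linear maps from $\mathbb F^2$ to the polynomials of degree less than $s$ in $\mathbb F_2[\xi]$. Independently, choose $\gamma$ uniformly from $\{1,\alpha,\dots,\alpha^{p-1}\}$.

The *checker* accepts a word if it is well-formed and, for every $h$, its $h$-th segment contains a cell with $c=\gamma$ and satisfies
$$\sum_i\xi^iP_h(e_i)=0. \tag{3}$$
Condition (3) is a parity check of the kind used in convolutional codes.

**Lemma 8.** *Every checker accepts all of $K$ and can be implemented with at most $n/4+2$ states. A fixed word $z\notin K$ is accepted with probability at most $2^{-s}\cdot2|z|/m$. A fixed well-formed word without sound segments is accepted with probability at most $2^{-st}$.*

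*Proof.* A sound segment contains every possible $\gamma$ and satisfies (3). Hence all words of $K$ are accepted.

*Size.* For a segment with $j$ cells, let $\mathrm{in}_1=e_0$ and $\mathrm{in}_i=(c_i,y_i)$ for $i>1$. Let $\mathrm{out}_j=e_j$ and $\mathrm{out}_i=(\alpha c_i,y_i)$ for $i<j$. The left side of (3) equals
$$\sum_{i=1}^j\xi^{i-1}\varphi_i,\qquad\text{where }\ \varphi_i=P_h(\mathrm{in}_i)+\xi P_h(\mathrm{out}_i).$$
The polynomial $\varphi_i$ has degree at most $s$. Once it is known whether cell $i$ is first and whether it is last, $\varphi_i$ is an affine function of the bits of $c_i$ and $y_i$. It can therefore be added, symbol by symbol, to a register of $s+1$ bits that starts at zero.

After a cell tagged *more*, later cells cannot affect the constant coefficient of the register. The automaton rejects if this coefficient is nonzero, and otherwise divides the register by $\xi$. After a cell tagged *last*, it rejects unless the register is zero and $\gamma$ has occurred.

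Besides the register, the automaton stores the segment number, the position in the cell, and four bits. The bits record whether the cell is first, whether it is last, whether its first component matches $\gamma$ so far, and whether $\gamma$ has occurred in the segment. With an accepting state and a sink, this makes at most $32\,tb\,2^s+2\le n/4+2$ states.

*Probabilities.* Write $P_h(e)=\sum_{r<s}\pi_r(e)\xi^r$, where the $\pi_r$ are independent uniform linear forms. Let $e_i$ be the first nonzero defect of an unsound segment. For $0\le r<s$, the coefficient of $\xi^{i+r}$ in (3) is $\pi_r(e_i)$ plus terms determined by $\pi_0,\dots,\pi_{r-1}$. These $s$ coefficients therefore all vanish with probability $2^{-s}$. Independence of the $P_h$ gives the last claim.

A well-formed $z\notin K$ has an unsound segment. Its shortest segment has at most $|z|/(tb)$ cells, and so contains $\gamma$ with probability at most $|z|/(tbp)\le2|z|/m$. As $\gamma$ is independent of the $P_h$, the bound for $z$ follows. Words that are not well-formed are always rejected. ∎

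**Lemma 9.** *Let $Y$ be a finite set of words outside $K$ that a checker $A$ accepts. There is an acceptor with at most $n/4+2b|Y|+3$ states that accepts all of $K$, rejects all of $Y$, and rejects every word that $A$ rejects.*

*Proof.* Each $z\in Y$ has a nonzero defect, which is determined by one cell or by two consecutive cells. Let $\sigma_z$ be the part of the run of $A$ on $z$ that reads these cells. It is a path of at most $2b$ transitions.

The first state of $\sigma_z$ records that a cell begins and whether that cell is first in its segment. The labels of $\sigma_z$ give the tags and contents. Hence any well-formed word whose run contains $\sigma_z$ has the same nonzero defect, and is not in $K$.

We forbid these paths by the construction of Aho and Corasick [1]. The new acceptor stores the longest nonempty suffix of the run of $A$ that is a proper prefix of some $\sigma_z$. If there is none, it stores the current state of $A$.

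The stored value determines the state of $A$. Together with the next symbol, it determines the next stored value and whether some $\sigma_z$ has just been completed. On completion, the acceptor enters a new rejecting sink; otherwise it accepts when $A$ does. This adds at most $2b|Y|+1$ states. ∎

**Theorem 2.** *Let $k\ge2$, $R\ge m\ge n\ge 2$, and $J\ge2$ satisfy (1). Every deterministic $(J,R)$-bounded learner can be forced to spend more than*
$$Z=\frac{n^2m}{2^{12}\,t\,b^2}=\Omega\!\left(\frac{n^2m}{\lceil\log_nJ\rceil\,\lceil\log_kR\rceil^{2}}\right)$$
*symbols.*

*Proof.* Answer membership queries according to $K$, and answer equivalence queries by Lemma 7. No hypothesis is ever confirmed. Consider the longest initial part of this interaction with at most $Z$ symbols and at most $J$ hypotheses, each of at most $R$ states. Since the learner is deterministic, this is a fixed transcript.

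Let $Y$ be the set of words labelled negative in the transcript that a random checker accepts. By Lemma 8 and (2),
$$\mathbb E|Y|\le2^{-s}\,\frac{2Z}{m}+J\,2^{-st}\le\frac n{8b}+Jn^{-t/2}\le\frac n{8b}+1 .$$
Fix a checker for which $|Y|$ is at most this bound. Lemma 9 gives an acceptor that is consistent with the whole transcript and has at most $n/2+2b+3\le n$ states.

On this target, the transcript is a legal interaction whose counterexamples have length at most $m$. The learner has not finished, so it must ask another query. Being $(J,R)$-bounded, it cannot exceed either limit on hypotheses. By maximality of the transcript, the next query is a membership query that takes the total above $Z$. ∎

The term $kn^3$ follows from a routine adversary argument, which we include for completeness.

**Lemma 10.** *Let $m\ge n\ge7$ and $r=\lfloor(n-1)/3\rfloor$. A deterministic learner that submits at most $(k-1)r/2$ hypotheses, of any size, can be forced to spend $(k-1)r^2(r-1)/2$ symbols.*

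*Proof.* Fix $a\in\Sigma$. Let $f$ map the pairs $(i,c)$ with $0\le i<r$ and $c\in\Sigma\setminus\{a\}$ into $\{0,\dots,r-1\}$. The language of all words $a^{r+i}\,c\,a^{f(i,c)}$ has an acceptor with $3r+1\le n$ states: a chain of $2r$ states, a countdown of $r$ states, and a sink.

The teacher keeps a set of candidate values for each pair, initially all $r$ values. A pair is *open* while it has at least two candidates. A membership query for a candidate word of an open pair is answered negatively, which removes that candidate. All other membership answers are already determined.

Given a hypothesis, the teacher picks a candidate word of an open pair. If the hypothesis accepts it, the teacher removes the candidate. Otherwise the teacher makes it the only candidate. Either way the word is a counterexample of length less than $n$.

The learner cannot finish while a pair is open, and each equivalence query affects one pair. Thus at least $(k-1)r/2$ pairs are closed by membership queries alone. Each needs $r-1$ queries of length more than $r$. ∎

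**Corollary 1.** *Fix $C\ge1$ and $\varepsilon>0$, let $n$ be sufficiently large, and let $m\ge n$. Consider deterministic learners that submit at most $Cn$ hypotheses, each with at most $(km)^C$ states.*

1. *If $k\ge m^\varepsilon$, their optimal worst-case symbol complexity is $\Theta(kn^3+n^2m)$, and $L^\beta$ attains it.*
2. *For every $k\ge2$ and $m\le n^C$, the symbol complexity of $L^\beta$ is optimal up to a factor $O(\lceil\log_kn\rceil^2)$.*

*Proof.* Theorem 1 gives the upper bound. Take $J=\lceil Cn\rceil$ and $R=\lceil(km)^C\rceil$. Then $t=O(1)$. We have $b=O(1)$ in the first case and $b=O(\lceil\log_kn\rceil)$ in the second, so (1) holds. Theorem 2 gives $\Omega(n^2m/b^2)$.

If $k$ exceeds a constant depending on $C$, Lemma 10 gives $\Omega(kn^3)$. Otherwise $kn^3=O(n^2m)$. ∎

The same bounds hold for Mealy machines. Let each transition of the target output whether it enters an accepting state. In Lemma 7, the two words end with a common nonempty suffix that is read from a common state, so a Mealy hypothesis also agrees on them. The other proofs are unchanged.

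## 7 Conclusion

The $L^\beta$ algorithm lowers the query bound of $L^\lambda$ to $O(kn^2+n\log m)$ and, at the same time, its symbol bound to $O(kn^3+n^2m)$. For $m\ge n$ and $k\ge m^{\Omega(1)}$, no deterministic learner with $O(n)$ hypotheses of polynomial size can improve the symbol bound by more than a constant factor. Over a fixed alphabet, a gap of $O(\log^2n)$ remains for polynomially long counterexamples. The lower bound does not cover randomized learners, and we have not evaluated the algorithm experimentally.
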